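# How Local Is Hyper-Flow Diffusion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyper-Flow Diffusion (HFD) ranks the nodes of a hypergraph by spreading a mass $M$ from a set of seeds, and it accepts arbitrary submodular cut-costs. We study how many rounds of message passing are needed to compute every score to constant accuracy when the regularization parameter $\sigma$ is a small constant. For the unit cut-cost the answer is $\Theta(\log M)$. For every symmetric cut-cost with two different positive values, the answer is $M^{1/2-\Theta(\sqrt\sigma)}$, even with one seed. For the cardinality cut-cost, this exponential jump occurs between hyperedges of size three and four. We also show that the alternating minimization method proposed with HFD needs $M^{1-O(\sqrt\sigma)}$ iterations, so its sublinear convergence guarantee is nearly tight for a single score.

## 1 Introduction

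Fountoulakis, Li and Yang [10] introduced HFD for local clustering and node ranking in hypergraphs. Their conductance guarantee is the same for all submodular cut-costs and all hyperedge sizes. They compute HFD by alternating minimization (AM), whose objective error after $t$ iterations is $O(1/t)$. Their case for general cut-costs rests partly on ranking experiments, which report the two highest-scoring nodes for a query.

Ranking requires individual scores to be accurate. The $O(1/t)$ rate guarantees this only after a number of iterations proportional to the source mass $M$. On graphs, a constant number of Jacobi iterations is enough. We ask (i) whether the analysis of AM can be improved, (ii) whether another iterative method can do better, and (iii) whether the answers depend on the cut-cost.

Section 2 fixes notation and Section 3 defines the computational model. Section 4 states the lower bounds and Section 5 the upper bounds. All proofs are in the appendices.

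### 1.1 Our main contributions

Call a normalized cut-cost *binary* if it takes only the values 0 and 1. We obtain the following worst-case numbers of rounds, for small fixed $\sigma$ and small fixed entrywise error. The first row is standard.

| Cut-cost | Method | Rounds |
|---|---|---|
| Ordinary edges | best possible | $O(1)$ |
| Unit, three or more nodes | best possible | $\Theta(\log M)$ |
| Any symmetric non-binary | best possible | $M^{1/2-\Theta(\sqrt\sigma)}$ |
| Any symmetric non-binary | AM | between $M^{1-O(\sqrt\sigma)}$ and $O(M)$ |

The hard instances use only ordinary edges and copies of the given cut-cost. The upper bounds do not depend on hyperedge sizes.

The cardinality cut-cost of [10] is $w_e(A)=\min\{|A|,|e\setminus A|\}/\lfloor |e|/2\rfloor$. It is binary for $|e|\le3$ and non-binary for $|e|=4$. The four-node food-network cut-cost of [10] is also non-binary. Thus both of the richer models used in that paper are exponentially less local than the unit cut-cost.

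### 1.2 Previous work

Li, He and Milenkovic [12] prove linear convergence for closely related objectives, at rates that deteriorate polynomially with the size of the hypergraph. Ameranis et al. [1] obtain size-independent iteration bounds for a multiplicative approximation of a related objective. Chaitanya, Dalleiger and Ruiz [5] give a local subgradient method for HFD with objective error $O(\log t/t)$. Yoshida [16] solves unit cut-cost Laplacian systems in almost-linear time with a centralized algorithm. We know of no earlier lower bound for HFD that grows with $M$ at constant accuracy.

Two earlier lower bounds are closest to ours. Nishihara, Jegelka and Jordan [14] show that alternating projections for decomposable submodular minimization have a slow asymptotic rate on long cycles. Andoni, Krauthgamer and Pogrow [2] show that estimating one coordinate of a well-conditioned positive semidefinite system can take polynomially many probes, unlike the diagonally dominant case. Such linear systems can still be solved in logarithmically many *rounds*. Our logarithmic upper bound has an analogue for local densities in graphs [7].

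We borrow several techniques: encoding linear equations by gadgets [11], symmetry in anonymous networks [3], exponential weights for heat kernels [9], order-preserving maps as sup-norm contractions [8], and acceleration [4, 6, 13].

## 2 Preliminaries and Notations

**Submodular hypergraph.** We use the weighted setting of [10, Appendix A]. Each hyperedge $e$ has a weight $\vartheta_e>0$ and a submodular cut-cost $w_e:2^e\to[0,1]$ with maximum 1 and $w_e(\emptyset)=w_e(e)=0$. The cut-cost is *symmetric* if $w_e(A)=w_e(e\setminus A)$. The *unit* cut-cost is 1 on every nonempty proper subset. An *ordinary edge* is a two-node hyperedge with the unit cut-cost. Degrees are $d_v=\sum_{e\ni v}\vartheta_e$, with $D=\mathrm{diag}(d)$ and $\mathrm{vol}(A)=\sum_{v\in A}d_v$.

**Base polytope.** Let $B_e$ be the base polytope of $w_e$, and let $f_e(x)=\max_{\rho\in B_e}\langle\rho,x\rangle$ be its Lovász extension. An ordering $1,\dots,m$ of $e$ defines the *greedy vector* $\rho_i=w_e([i])-w_e([i-1])$. This vector attains the maximum whenever $x_1\ge\dots\ge x_m$, and then
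$$f_e(x)=\sum_{i<m}w_e([i])(x_i-x_{i+1}).$$
Every $\rho\in B_e$ has sum zero, $\|\rho\|_\infty\le1$ and $\|\rho\|_1\le2$. Hence $\|\rho\|_2^2\le2$.

**Norms.** We write $\|x\|_D^2=\sum_vd_vx_v^2$. For scalars or vectors indexed by hyperedges, $\|r\|_\vartheta^2=\sum_e\vartheta_e\|r_e\|_2^2$.

**Source.** Given seeds $S$ and $\delta\ge1$, set $\Delta_v=\delta d_v$ on $S$ and $\Delta_v=0$ elsewhere. Let $M=\|\Delta\|_1$ and $b=\Delta-d$. We assume $0<\sigma\le1$, $M\ge2$ and $d_v\ge1$ for all $v$.

## 3 Diffusion as Message Passing

The HFD scores, or *heights*, are
$$\hat x=\operatorname*{argmin}_{x\ge0}G(x),\qquad G(x)=\frac12\sum_e\vartheta_ef_e(x)^2+\frac\sigma2\|x\|_D^2-\langle b,x\rangle. \tag{1}$$
A vector $x\ge0$ equals $\hat x$ if and only if there are flows $r_e\in f_e(x)\,\partial f_e(x)$ such that
$$\pi_v:=\sum_{e\ni v}\vartheta_er_{e,v}+d_v(1+\sigma x_v)-\Delta_v\ge0,\quad\text{with equality if }x_v>0. \tag{2}$$
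An estimate $x$ is *$\varepsilon$-accurate* if $\|x-\hat x\|_\infty\le\varepsilon$.

Let $\phi_e(r)=\min\{\phi\ge0:r\in\phi B_e\}$, with value $+\infty$ if no such $\phi$ exists. By [10, Appendix B], AM starts from $r^{(0)}=0$ and computes
$$x^{(t)}=(\sigma D)^{-1}\Big[b-\sum_e\vartheta_er_e^{(t)}\Big]_+,\qquad s_e^{(t)}=r_e^{(t)}+\sigma x^{(t)}|_e,$$
$$r_e^{(t+1)}=\operatorname*{argmin}_r\ \sigma\phi_e(r)^2+\|r-s_e^{(t)}\|_2^2. \tag{3}$$

In a *message-passing method*, a node starts in state $(d_v,\Delta_v)$ and a hyperedge in state $(\vartheta_e,w_e)$. A round has two steps.

1. Each hyperedge reads the ordered list of its nodes' states, updates its own state, and sends a message to each of its nodes.
2. Each node updates its state using the multiset of messages it receives.

A node's estimate is a function of its state. The rules are deterministic and common to all nodes and hyperedges, but otherwise arbitrary. In the lower bound they may even depend on the whole instance. This covers AM, subgradient and momentum methods, and methods that use global line searches or inner products. In the upper bounds the rules depend only on the round and on $\sigma,\delta,\varepsilon,M$.

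On graphs, the rule $x_v\leftarrow[b_v+\sum_u\vartheta_{uv}x_u]_+/((1+\sigma)d_v)$ contracts the sup norm by $1/(1+\sigma)$. This gives the first row of the table.

## 4 Lower Bounds for Node Ranking

**Theorem 1.** *Let $w$ be a symmetric non-binary cut-cost. There are constants $\sigma_0,\varepsilon,K>0$, depending only on $w$, such that the following holds for all $0<\sigma\le\sigma_0$ and all integers $h\ge1$. There are instances made of ordinary edges and copies of $w$, with $\delta=3$ and $M=\Theta(4^h)$, and an integer*
$$k\ge M^{1/2-K\sqrt\sigma}/K,$$
*with these properties.*

*(a) One instance has a single seed and two nodes $o,o'$ with $|\hat x_o-\hat x_{o'}|\ge3\varepsilon$. They occupy the second and third places among the non-seed nodes. Every message-passing method gives them identical states during the first $k$ rounds.*

*(b) Two further instances have all weights and degrees in $[1,K]$. They differ only in the weights of edges at distance greater than $k$ from a node $o$. Their optimal heights at $o$ differ by at least $3\varepsilon$.*

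By (a), even the top two results for a single query cannot be determined in $k$ rounds. Part (b) shows that the obstacle is not the anonymity of the nodes. Any algorithm that sees only the radius-$k$ neighborhood of $o$ errs by more than $\varepsilon$, with probability at least $1/2$, on one of the two instances. This holds with identifiers, randomness and unlimited computation.

The construction combines two effects. First, a hyperedge that carries flow can hold two of its nodes at exactly equal height. A chain of such hyperedges moves as one piece, so a constant push at one end raises all its nodes by about $1/k$. Second, a non-binary cut-cost can act as a lever that doubles a displacement. A tree of levers with $n$ leaves amplifies their common displacement by $n^{1/2-O(\sqrt\sigma)}$. We let $k$ leaves share each chain, so the total mass remains $O(n)$.

AM is slower still, because its iterates effectively carry information only a distance $O(\sqrt{t\log M})$ in $t$ iterations.

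**Theorem 2.** *Fix $\sigma\le\sigma_0$ and let $M$ be large. On the instance of Theorem 1(a), no AM iterate $x^{(t)}$ with $t\le k^2/(100\ln M)$ is $\varepsilon$-accurate. Hence AM needs $M^{1-O(\sqrt\sigma)}$ iterations.*

The authors of [10] ask for a running-time bound for AM in terms of the optimal support. In our instance the support has $\Theta(M)$ nodes, and each iteration processes $\Theta(M)$ edges at the seed. Any such bound for entrywise accuracy must therefore be nearly quadratic or worse.

## 5 Optimization algorithms for HFD

**Theorem 3.** *Fix $\sigma$, $\delta$ and $\varepsilon\in(0,1]$. On any submodular hypergraph, an $\varepsilon$-accurate estimate can be computed*

*(a) by $\lceil2\delta M/(\sigma^3\varepsilon^2)\rceil$ iterations of AM;*

*(b) in $O(\log M)$ rounds, if all cut-costs are binary;*

*(c) in $O(M^{1/2-\sqrt\sigma/42})$ rounds, for arbitrary cut-costs.*

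*The hidden constants depend only on $\sigma,\delta,\varepsilon$.*

Accelerating AM gives $O(\sqrt M)$ rounds. To go below this, we freeze the flow scales $\phi_e$. The frozen problem preserves order, and so can be solved entrywise in few rounds. A short accelerated outer loop then corrects the scales. Part (c) shows that the $\sqrt\sigma$ loss in the exponent of Theorem 1 is necessary.

We do not determine the constant multiplying $\sqrt\sigma$. Our lower bounds concern individual scores. They do not restrict centralized solvers, or algorithms that only seek a set of low conductance.

# Appendices for: How Local Is Hyper-Flow Diffusion?

- Appendix A constructs the hard instances. It proves Theorems 1 and 2 and the logarithmic lower bound.
- Appendix B describes the algorithms and proves Theorem 3.

## A Lower bounds for node ranking

In this appendix, hidden constants depend only on $w$, and $\sigma_0$ is sufficiently small in terms of $w$. Let $m$ be the number of nodes of $w$. We call the nodes of a copy of $w$ its *pins*.

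### A.1 Technical lemmas

**Lemma A.1.** *The pins of a symmetric non-binary $w$ can be ordered so that the greedy vector $\rho$ has at least three nonzero entries, and swapping some adjacent pair $\iota,\iota+1$ changes it to $\rho'=\rho-2\tau(\mathbf 1_\iota-\mathbf 1_{\iota+1})$ with $\tau>0$. In this order, some prefix other than $[\iota]$ has positive cost.*

*Proof.* Choose $A,A'$ with $0<w(A')<w(A)=1$. We have $w(A)\le w(A\cap A')+w(A\setminus A')$. After complementing $A'$ if necessary, $w(A\cap A')>0$. This value differs from $w(A)$ or from $w(A')$, so two nested sets have distinct positive costs. In an order containing both as prefixes, the prefix cost starts and ends at zero and changes at least three times.

By symmetry, the reversed order has greedy vector $-\rho$. Move to it by adjacent swaps, and stop just before the greedy vector first changes. The next swap changes only two entries and preserves their sum, and $\tau>0$ by submodularity. Finally, if only one prefix had positive cost, $\rho$ would have just two nonzero entries. ∎

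**Gadgets.** To *ground* a node is to join it by an ordinary edge to a new *ground node*, whose height will be zero. Fix three indices $i,j,l$ at which $\rho$ is nonzero.

A *doubler* from $v$ to $u$ has two new nodes $v',v''$ and three copies of $w$ on new pins. The pins are attached by ordinary edges as follows, and all remaining pins are grounded.

| Copy | Pin $i$ | Pin $j$ | Pin $l$ |
|---|---|---|---|
| 1 | $v'$ | ground | $v$ |
| 2 | ground | $v''$ | $v$ |
| 3 | $v'$ | $v''$ | $u$ |

A *tie* between $u$ and $v$ is a copy of $w$ whose pins $\iota,\iota+1$ are $u,v$ themselves. Its other pins are new and grounded.

**The core.** Take a complete 4-ary tree of depth $h$ with root $o$. Replace each tree edge by a doubler from the child to the parent. Let $k\le2^h$ be a power of two, and split the leaves into groups of size $k$. Extend each group $c_1,\dots,c_k$ by new nodes $c_{k+1},\dots,c_{2k}$. Ground every $c_q$, and put a tie between each consecutive pair. We call this a *chain*, and $c_{2k}$ its *end*.

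All these hyperedges have weight 1 and are called *core hyperedges*. Their nodes, other than ground nodes, are *core nodes*. There are $\Theta(4^h)$ core nodes, each of degree $O(1)$.

**Base heights.** Define $p$ as follows.

- Pin $q$ of a doubler has height $m+2-q$.
- Pin $q$ of a tie has height $m+1-q$ if $q\le\iota$, and $m+2-q$ otherwise. Thus all chain nodes have height $m+1-\iota$.
- The root has height $m+2$, the remaining core nodes have height 2, and ground nodes have height 0.

Set $\rho_e=\mathbf 1_u-\mathbf 1_v$ for an ordinary edge $\{u,v\}$, $\rho_e=\rho$ for a copy of $w$ in a doubler, and $\rho_e=(\rho+\rho')/2$ for a tie.

**Lemma A.2.** *Let $x=p+\xi$, where $\|\xi\|_\infty\le1/4$, and $\xi$ is zero on ground nodes and constant on each chain. Then $\langle\rho_e,x\rangle\rho_e\in f_e(x)\partial f_e(x)$ for each core hyperedge. For a tie between $u$ and $v$, this remains true after adding $t(\mathbf 1_u-\mathbf 1_v)$ with $|t|\le\tau_0$, where $\tau_0=\Omega(1)$.*

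*Proof.* The claim is immediate for ordinary edges. In each copy of $w$ the pins keep their order, and all gaps except the tied one are at least $1/2$. So $\rho$ is a maximizer, and in a tie so is the whole segment from $\rho$ to $\rho'$. This allows $|t|\le\tau f_e(x)$. The last statement of Lemma A.1 gives $f_e(x)=\Omega(1)$. ∎

**Supplying the mass.** Give each ground node a pendant edge of weight $m+2$. Give each core node $v$ a *drain*, which is a pendant edge of weight $\beta_v$ to a non-seed node. For a constant $a$, also give $v$ one of two kinds of supply:

- *private supply:* a pendant edge of weight $a$ to a new seed;
- *shared supply:* an edge of weight $\sigma a$ to a common seed $s$, which is assigned height $X=1/(4\sigma)$.

**Lemma A.3.** *Let $\delta=3$, and let numbers $y_v=O(1)$ be given on the core. For either supply, there are $a,\beta_v\in[1,O(1)]$ and $\mu_v\in[\sigma,O(\sigma)]$ with the following property. Any core heights $x_v\in[1,m+3]$ extend so that (2) holds at all ground and pendant nodes, and at every core node*
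$$\pi_v=\sum_{\text{core }e\ni v}r_{e,v}+y_v+\mu_v(x_v-p_v).$$
*The number $a$ depends only on $w$ and the bound on $y$. Given $a$ and $\sigma$, the numbers $\beta_v,\mu_v$ depend only on $y_v$, $p_v$ and the core degree of $v$.*

*Proof.* Give ground nodes and their pendant nodes height zero. A ground node has degree $m+3$ and receives at most $m+3$, so (2) holds at both.

Write $t=x_v$. The heights $(t-1)/(1+\sigma)$ at the drain node and $(t+2)/(1+\sigma)$ at a private seed satisfy (2) with equality. Including their effect on $d_v$, the new edges contribute the following amounts to $\pi_v$:
$$\begin{aligned}
\text{drain:}&\quad \beta_v\Big(1+\sigma t+\frac{\sigma t+1}{1+\sigma}\Big)=\beta_v(2+O(\sigma)),\\
\text{private supply:}&\quad a\Big(1+\sigma t+\frac{\sigma t-2}{1+\sigma}\Big)=a(-1+O(\sigma)),\\
\text{shared supply:}&\quad \sigma a(1+\sigma t+t-X)=a(-\tfrac14+O(\sigma)).
\end{aligned}$$
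Each unit of core degree contributes a further $1+\sigma t$. All these terms are affine in $t$, with positive slopes $O(\sigma)$. For a large enough constant $a$, the value of $\beta_v$ that makes their sum equal $y_v$ at $t=p_v$ lies in $[1,O(1)]$. ∎

### A.2 Proof of Theorem 1

For a *push* $\eta\in[0,1]$, apply Lemma A.3 with
$$y_v=-\sum_{\text{core }e}\langle\rho_e,p\rangle\rho_{e,v}-\eta\,\mathbf 1[v\text{ is an end}].$$
Changing $\eta$ changes only the drains at the ends. For $\xi$ vanishing on ground nodes, define
$$Q(\xi)=\frac12\sum_{\text{core }e}\langle\rho_e,\xi\rangle^2+\frac12\sum_{\text{core }v}\mu_v\xi_v^2 .$$
At $x=p+\xi$, the flows $r_e=\langle\rho_e,x\rangle\rho_e$ give
$$\pi_v=\nabla Q(\xi)_v-\eta\,\mathbf 1[v\text{ is an end}]. \tag{A.1}$$
In particular, $p$ satisfies (2) on the core when $\eta=0$.

Let $\chi$ be the unique minimizer of $Q$ subject to $\chi=1$ on all chain nodes. Its values on the tree and the doublers do not depend on $k$ or $\eta$. Put $A=|\chi_o|$.

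**Claim A.1.** *For some $\gamma=O(\sqrt\sigma)$, we have $A\ge(2/(1+\gamma))^h$ and $\|\chi\|_\infty=O(A)$.*

*Proof.* Consider one doubler from $v$ to $u$, first without the $\mu$ terms. Its form $\sum_e\langle\rho_e,\xi\rangle^2$ vanishes exactly when each pin has the value of the node attached to it and
$$\rho_i\xi_{v'}+\rho_l\xi_v=0,\qquad \rho_j\xi_{v''}+\rho_l\xi_v=0,\qquad \rho_i\xi_{v'}+\rho_j\xi_{v''}+\rho_l\xi_u=0.$$
These equations are solvable exactly when $\xi_u=2\xi_v$, and they determine all internal values. The form is therefore positive definite in the internal variables. Its minimum over them is $\kappa(\xi_u-2\xi_v)^2$ for a constant $\kappa>0$.

Adding the internal $\mu$ terms changes this minimum by a quadratic form with coefficients $O(\sigma)$. The minimizing internal values are $O(|\xi_u|+|\xi_v|)$.

By symmetry and uniqueness, $\chi$ has a single value $\chi_q$ at depth $q$ of the tree. Set $z_q=2^q\chi_q$. There are $4^{q+1}$ doublers between depths $q$ and $q+1$, and
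$$4^{q+1}(\chi_q-2\chi_{q+1})^2=4(z_q-z_{q+1})^2.$$
Hence $z_0,\dots,z_{h-1}$ minimize an expression
$$\sum_{q<h}\kappa_q(z_q-z_{q+1})^2+\sum_{q\le h}\nu_qz_q^2,\qquad \kappa_q\ge\kappa,\quad|\nu_q|=O(\sigma),$$
with $z_h=2^h$ fixed. Summing the stationarity equations for $z_0,\dots,z_q$ gives
$$\kappa_q(z_{q+1}-z_q)=\sum_{n\le q}\nu_nz_n.$$
Choose $\gamma=\Theta(\sqrt\sigma)$, with $\gamma\le1/4$, such that all $|\nu_n|\le\kappa\gamma^2/2$. Then $|z_q|\le A(1+\gamma)^q$ by induction, since
$$|z_{q+1}|\le A(1+\gamma)^q+\frac{\gamma^2}{2}\cdot\frac{A(1+\gamma)^{q+1}}{\gamma}\le A(1+\gamma)^{q+1}.$$
Taking $q=h$ proves the lower bound on $A$. The same estimate gives $|\chi_q|\le A$, so the values inside doublers are $O(A)$.

The new pins of a tie are grounded. Comparing with the value zero on those pins shows that $\chi=O(1)$ there. ∎

Let $k$ be the largest power of two not exceeding $(2/(1+\gamma))^h$. Then $k\le A$ and $k\ge\frac12(4^h)^{1/2-\gamma}$. Set $\eta=\eta_0k/A\le\eta_0$, where $\eta_0$ is a small constant.

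**Claim A.2.** *With this push, (2) holds on the core at a point $p+\xi$ with $\|\xi\|_\infty\le1/4$ and $|\xi_o|=\Theta(\eta_0)$.*

*Proof.* The gradient $\nabla Q(\chi)$ vanishes off the chains. We first show that it is $O(1)$ at each chain node. This is clear for the contributions of ties, ground edges and $\mu_v$.

The doublers contribute equally at all leaves. By Euler's identity, their total contribution is twice the part of $Q(\chi)$ that belongs to the doublers and the non-leaf tree nodes. That part is $O(4^h)$, by comparison with the vector that is zero off the leaves. So each contribution is $O(1)$.

The sum $\Lambda$ of $\nabla Q(\chi)$ over a chain is the same for all chains. These sums add up to $2Q(\chi)$, and the ground edge of each chain node contributes 1 to $2Q(\chi)$. Therefore $2k\le\Lambda=O(k)$.

Take $\xi=(\eta/\Lambda)\chi$. Then $|\xi_o|=\eta_0k/\Lambda=\Theta(\eta_0)$, and $\|\xi\|_\infty=O(\eta_0)$ by Claim A.1. The residuals (A.1) vanish off the chains. Along each chain they sum to zero, and their partial sums are $O(\eta)$.

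Add $t_q(\mathbf 1_{c_q}-\mathbf 1_{c_{q+1}})$ to the flow on the $q$-th tie, where $t_q=-\sum_{n\le q}\pi_{c_n}$. This cancels every residual. For small $\eta_0$ we have $\|\xi\|_\infty\le1/4$ and $|t_q|\le\tau_0$, so Lemma A.2 shows that the flows are valid. ∎

Fix $\eta_0$, and choose a constant $\varepsilon>0$ with $3\varepsilon\le|\xi_o|$ for both kinds of supply.

**Part (b).** Use private supply, with pushes $0$ and $\eta$. Condition (2) holds at every node, so the optimal core heights are $p$ and $p+\xi$. Weights and degrees lie in $[1,O(1)]$, and $M=\Theta(4^h)$. The instances differ only in the drains at the ends, which are at distance greater than $k$ from $o$.

**Part (a).** Take two copies of the construction, with pushes $\eta$ and $0$, roots $o$ and $o'$, and one shared seed $s$. It remains to satisfy (2) at $s$. Attach a non-seed node $s'$ to $s$ by an edge of weight $W$. Condition (2) holds at $s'$ when its height is $(X-1)/(1+\sigma)$. At $s$ it becomes
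$$W\Big(\frac74-\frac{5}{4(1+\sigma)}\Big)=\sum_{\text{core }v}\sigma a\Big(X-x_v-\frac74\Big).$$
Each summand is $a(1/4-O(\sigma))$, so this defines $W=\Theta(4^h)$ with $W\ge1$. Thus $M=3d_s=\Theta(4^h)$ and $|\hat x_o-\hat x_{o'}|\ge3\varepsilon$.

The node $s'$ is the highest non-seed node. Both roots have height at least $m+7/4$, and all remaining non-seed nodes have height at most $m+5/4$. This proves the ranking claim.

Order the nodes of corresponding hyperedges in the same way. Let $\ell(v)$ be the distance from $v$ to the set of ends and their drain nodes, measured in one copy with $s$ deleted. We claim that after $t$ rounds:

- corresponding nodes with $\ell>t$ have equal states;
- corresponding hyperedges whose non-seed nodes all have $\ell\ge\max\{t,1\}$ have equal states.

This holds initially. In round $t+1$, corresponding hyperedges whose non-seed nodes have $\ell\ge t+1$ read equal states, since they share $s$. They therefore send equal messages, and every message received by a node with $\ell>t+1$ comes from such a hyperedge. This completes the induction, and $\ell(o)>k$ finishes the proof. ∎

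### A.3 Proof of Theorem 2

At a node $v$, the step $r\mapsto s$ in (3) projects $(r_{e,v})_{e\ni v}$ onto the half-space $\sum_e\vartheta_es_{e,v}\ge b_v$, in the $\vartheta$-weighted norm. The step $s\mapsto r$ applies a proximal map on each hyperedge, and this map does not depend on $\vartheta_e$. Both steps are nonexpansive.

An optimal flow $\hat r$ is a fixed point of their composition. Hence $\|r^{(t)}\|_\vartheta\le2\|\hat r\|_\vartheta$ and $\|s^{(t)}\|_\vartheta\le\|s^{(0)}\|_\vartheta+\|r^{(t)}\|_\vartheta$. By (B.1) below, $\|s^{(t)}\|_\vartheta^2=O(M/\sigma)$.

Fix $\lambda\in(0,1]$. In the first copy set $\omega_v=(1+\lambda)^{\min\{\ell(v),k\}}$, and let $\omega_e$ be the minimum of $\omega_v$ over the non-seed nodes of $e$. Writing $e'$ for the counterpart of $e$, define
$$\Psi_t=\sum_e\vartheta_e\omega_e\|r_e^{(t)}-r_{e'}^{(t)}\|_2^2 .$$
The hyperedge step cannot increase this weighted difference. The node step has three cases.

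*The seed.* It adds the same amount in both copies, so the differences are unchanged.

*The ends and their drain nodes.* Their hyperedges have $\omega_e=1$, and corresponding weights agree up to a constant factor. After the step, these nodes contribute $O(M/\sigma)$ in total.

*Any other node $v$.* Both copies project onto the same half-space. Let $z,z'$ be the differences at $v$ before and after the step. Firm nonexpansiveness gives $\|z'\|_\vartheta^2+\|z-z'\|_\vartheta^2\le\|z\|_\vartheta^2$. Since $\omega_v/(1+\lambda)\le\omega_e\le\omega_v$ for $e\ni v$,
$$\begin{aligned}
\sum_{e\ni v}\vartheta_e\omega_e(z_e'^2-z_e^2)
&\le-\omega_v\|z-z'\|_\vartheta^2+2\lambda\omega_v\|z-z'\|_\vartheta\|z\|_\vartheta\\
&\le\lambda^2\omega_v\|z\|_\vartheta^2\le2\lambda^2\sum_{e\ni v}\vartheta_e\omega_ez_e^2 .
\end{aligned}$$

Consequently $\Psi_{t+1}\le(1+2\lambda^2)\Psi_t+O(M/\sigma)$, with $\Psi_0=0$. Every hyperedge at $o$ has $\omega_e=(1+\lambda)^k\ge e^{\lambda k/2}$. By (3) and Cauchy–Schwarz, for all $t\le T$,
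$$|x_o^{(t)}-x_{o'}^{(t)}|^2\le O(TM/\sigma^3)\exp(2\lambda^2T-\lambda k/2).$$
Take $T=k^2/(100\ln M)=O(M)$ and $\lambda=k/(8T)$, which is at most 1 for large $M$. The exponential equals $M^{-100/32}$, so the right side tends to zero. The optimal heights differ by at least $3\varepsilon$, so one of the two estimates errs by more than $\varepsilon$. ∎

### A.4 The unit cut-cost

**Lemma A.4.** *With ordinary edges and the unit cut-cost on $m\ge3$ nodes, a sufficiently small constant accuracy requires $\Omega(\log M)$ rounds.*

*Proof.* Ties still work with $\iota=1$, $\rho=\mathbf 1_1-\mathbf 1_m$ and $\rho'=\mathbf 1_2-\mathbf 1_m$. Take a complete binary tree of depth $h$, ground its nodes, and replace its edges by ties with the parent as pin 1. Treat the leaves as ends and use private supply, so that $M=\Theta(2^h)$.

Let $\chi$ minimize $Q$ subject to $\chi=1$ on the tree. Then $\nabla Q(\chi)$ takes values $g_0,g_1,g_2=O(1)$ at the root, the inner nodes and the leaves. As in Claim A.2, its total is $\Lambda=\Theta(2^h)$.

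Put $\xi=t\chi$ with $t=\eta2^h/\Lambda=\Theta(\eta)$, and let $c=t(g_1+g_2)-\eta$. The residuals (A.1) sum to $2^hc+t(g_0-2g_1)=0$. Over a proper subtree with $2^q$ leaves they therefore sum to $2^qc-tg_1=O(\eta)$. For a small constant $\eta$, the tie above each subtree can carry this amount, which cancels all residuals. Thus changing the drains at the leaves moves the root by $\Theta(\eta)$. ∎

## B Optimization algorithms for HFD

### B.1 Alternating minimization and its acceleration

Write $x[r]=(\sigma D)^{-1}[b-\sum_e\vartheta_er_e]_+$. The primal HFD objective is
$$P(r)=\tfrac12\|\phi(r)\|_\vartheta^2+\tfrac\sigma2\|x[r]\|_D^2 .$$
By the duality in [10, Lemmas A.1 and A.2], a minimizer $\hat r$ satisfies $P(\hat r)=-G(\hat x)$ and has scales $\hat\phi_e=f_e(\hat x)$. Comparing with $r=0$ gives
$$\sum_v\frac{[b_v]_+^2}{d_v}\le\delta M,\qquad\|\hat r\|_\vartheta^2\le2\|\hat\phi\|_\vartheta^2\le\frac{2\delta M}\sigma. \tag{B.1}$$
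Since $b\le\sum_e\vartheta_er_e+\sigma Dx[r]$, we have $\langle b,\hat x\rangle\le\langle\phi(r),\hat\phi\rangle_\vartheta+\sigma\langle x[r],\hat x\rangle_D$. Therefore
$$P(r)-P(\hat r)\ge\tfrac12\|\phi(r)-\hat\phi\|_\vartheta^2+\tfrac\sigma2\|x[r]-\hat x\|_D^2. \tag{B.2}$$

The second term of $P$ is $1/(2\sigma)$ times the squared $\vartheta$-distance to the product of the half-spaces in Section A.3. Its gradient is $1/\sigma$-Lipschitz, and (3) is the proximal gradient method with step $\sigma$.

By [4, Theorems 3.1 and 4.4], the objective error after $t$ steps is at most $\|\hat r\|_\vartheta^2/(2\sigma t)$ for this method. For its accelerated version, FISTA, it is at most $2\|\hat r\|_\vartheta^2/(\sigma t^2)$. Each step of either method takes one round. With (B.1) and (B.2), we obtain
$$\text{AM: }\ \|x^{(t)}-\hat x\|_D^2\le\frac{2\delta M}{\sigma^3t},\qquad\text{FISTA: }\ \|\phi(r^{(t)})-\hat\phi\|_\vartheta\le\frac{\sqrt{8\delta M}}{\sigma t}. \tag{B.3}$$
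Since $d_v\ge1$, this proves Theorem 3(a).

### B.2 Order-preserving sub-problems

Let $U=\delta/\sigma$. Call a convex function $g:\mathbb R^e\to[0,\infty)$ *admissible* if:

- $g(0)=0$, and $g$ is invariant under adding a constant to all coordinates;
- $g(y\wedge y')+g(y\vee y')\le g(y)+g(y')$;
- its subgradients at points of $[0,U]^e$ have sup norm at most $U$.

The function $\phi f_e$ is admissible for $0\le\phi\le U$. Its lattice inequality follows by applying submodularity to level sets.

If $w_e$ is binary, then $f_e^2/2$ is also admissible. Indeed, its greedy vectors are integral, sum to zero and have $\ell_1$-norm at most 2. Each is therefore $0$ or $\mathbf 1_u-\mathbf 1_v$. It follows that $f_e(y\wedge y')$ and $f_e(y\vee y')$ are both at most $\max\{f_e(y),f_e(y')\}$. Together with the lattice inequality for $f_e$, this gives the inequality for $f_e^2$.

For admissible $g$, $r\in\partial g(y)$, $r'\in\partial g(y')$ and $c\in\mathbb R$, we have
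$$\langle r-r',[y-y'-c]_+\rangle\ge0. \tag{B.4}$$
To see this, put $u=[y-y'-c]_+$. The lattice inequality for $y$ and $y'+c$ gives $g(y-u)+g(y'+u)\le g(y)+g(y')$. Now apply the two subgradient inequalities.

**Lemma B.1.** *Let every $g_e$ be admissible, and let $x^*$ minimize $\sum_e\vartheta_eg_e(x)+\frac\sigma2\|x\|_D^2-\langle b,x\rangle$ over $x\ge0$. Then $x^*\in[0,U]^V$. For $\varepsilon\le1$, a point of this box within sup-distance $\varepsilon$ of $x^*$ can be computed in*
$$O\Big(\frac{U^2}{\sigma^2\varepsilon^2}\log\frac{4\delta M}{\sigma^2\varepsilon^2}\,\log\frac{4U}\varepsilon\Big)\ \text{rounds}.$$

*Proof.* Truncating at $U$ does not increase any $g_e$, and it decreases the separable part if some coordinate exceeds $U$. So $x^*$ lies in the box. Set
$$n=\Big\lceil\log_2\frac{4\delta M}{\sigma^2\varepsilon^2}\Big\rceil,\qquad\omega=\frac{\varepsilon}{8n},\qquad\beta=\frac{\sigma\varepsilon\omega}{16U^2}.$$
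Starting from $x=0$, repeat the round
$$y_e=\operatorname*{argmin}_y\ \beta g_e(y)+\tfrac12\|y-x|_e\|_2^2,\qquad x_v\leftarrow\frac{[\sum_{e\ni v}\vartheta_ey_{e,v}+\beta b_v]_+}{(1+\beta\sigma)d_v}.$$

*Convergence.* Suppose $x\le x'+c$ on $e$. We have $y_e-y'_e=(x-x')|_e-\beta(r-r')$ for subgradients $r,r'$ at $y_e,y'_e$. Taking the inner product with $[y_e-y'_e-c]_+$ and using (B.4) shows that $y_e\le y'_e+c$. The proximal map also fixes constant vectors.

Hence a round maps the box to itself and contracts the sup norm by $1/(1+\beta\sigma)$. In the stated number of rounds, we come within $\varepsilon/4$ of its fixed point $\bar x$.

*Error of the fixed point.* We use level-set truncation, as in [15]. At $\bar x$, the flows $r_e=(\bar x|_e-y_e)/\beta\in\partial g_e(y_e)$ satisfy the inequalities and equalities in (2), and $\|y_e-\bar x|_e\|_\infty\le\beta U$. The same holds at $x^*$ for suitable subgradients, with $y_e=x^*|_e$.

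In both cases $\langle r_e,x\rangle\ge\langle r_e,y_e\rangle\ge0$. Multiplying (2) by $x$ gives $\sigma\|x\|_D^2\le\langle b,x\rangle$, so $\|x\|_D^2\le\delta M/\sigma^2$ by (B.1).

Let $(x,x')$ be $(\bar x,x^*)$ in either order. Put $u=x-x'$ and $N(c)=\sum_vd_v[u_v-c]_+$. Then
$$N(\varepsilon/4)\le\|x\|_D^2/\varepsilon\le\delta M/(\sigma^2\varepsilon).$$
Where $u_v>0$ we have $x_v>0$, so (2) gives $\sigma d_vu_v+\sum_e\vartheta_e(r_{e,v}-r'_{e,v})\le0$. Multiply by $[u_v-c]_+$, where $c\ge\varepsilon/4$, and sum over $v$.

On each hyperedge, compare $[u-c]_+$ with $[y_e-y'_e-c]_+$, to which (B.4) applies. They differ by at most $\beta U\le\omega$, and only at nodes with $u_v>c-\omega$. Since $|r_{e,v}-r'_{e,v}|\le2U$,
$$\sigma c\,N(c)\le2\beta U^2\,\mathrm{vol}\{v:u_v>c-\omega\}\le\frac{2\beta U^2}{\omega}N(c-2\omega).$$
Thus $N(c)\le\frac12N(c-2\omega)$. Applying this $n$ times gives $N(\varepsilon/2)\le2^{-n}N(\varepsilon/4)\le\varepsilon/4$. As $d_v\ge1$, we conclude that $\|\bar x-x^*\|_\infty\le3\varepsilon/4$. ∎

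Taking $g_e=f_e^2/2$ proves Theorem 3(b).

### B.3 Proof of Theorem 3(c)

For $\phi\in[0,U]^E$, define
$$F(\phi)=\tfrac12\|\phi\|_\vartheta^2-\min_{x\ge0}\Big\{\sum_e\vartheta_e\phi_ef_e(x)+\tfrac\sigma2\|x\|_D^2-\langle b,x\rangle\Big\},$$
and let $x(\phi)$ be the inner minimizer. Lemma B.1 approximates $x(\phi)$. Truncation shows that $\hat x\in[0,U]^V$, so $\hat\phi\in[0,U]^E$. By (2), $x(\hat\phi)=\hat x$.

**Lemma B.2.** *For $\phi,\phi'\in[0,U]^E$,*
$$\|x(\phi)-x(\phi')\|_D\le\tfrac{\sqrt2}\sigma\|\phi-\phi'\|_\vartheta,\qquad\|x(\phi)-x(\phi')\|_\infty\le\tfrac1\sigma\|\phi-\phi'\|_\infty.$$

*Proof.* Write $x,x'$ for the minimizers and $f=(f_e)_e$. Strong convexity gives $\sigma\|x-x'\|_D^2\le\langle\phi-\phi',f(x')-f(x)\rangle_\vartheta$. Also $\|f(x)-f(x')\|_\vartheta\le\sqrt2\|x-x'\|_D$. This proves the first bound.

Let $\phi_e\rho_e$ and $\phi'_e\rho'_e$ be the optimal flows. Put $u=x-x'$ and $c=\|\phi-\phi'\|_\infty/\sigma$. Where $u_v>c$, the optimality conditions give
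$$\sigma d_v(u_v-c)+\sum_e\vartheta_e\phi_e(\rho_{e,v}-\rho'_{e,v})\le0.$$
Multiply by $[u_v-c]_+$, sum, and use (B.4). This yields $u\le c$. Exchanging $x$ and $x'$ finishes the proof. ∎

In the $\vartheta$ inner product, $\nabla F(\phi)=\phi-f(x(\phi))$. On the box, $F$ is therefore 1-strongly convex with a $(3/\sigma)$-Lipschitz gradient, and $\nabla F(\hat\phi)=0$.

**The algorithm.** Run $t_0$ steps of FISTA, and clip the resulting scales to $[0,U]$ to obtain $\phi_0=\zeta_0$. With $\theta=\sqrt{\sigma/3}$, perform $J$ steps of Nesterov's method [13]:
$$y=\frac{\phi+\theta\zeta}{1+\theta},\qquad\zeta^+=(1-\theta)\zeta+\theta f(x(y)),\qquad\phi^+=(1-\theta)\phi+\theta\zeta^+.$$
Return $x(\phi_J)$. Every evaluation of $x(\cdot)$ uses Lemma B.1 with accuracy $\varepsilon'$. The updates are convex combinations, so all iterates stay in the box.

**Exact steps.** We recall the standard argument, since $F$ is defined only on the box. Norms in this paragraph are $\vartheta$-norms. Let
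$$R(u)=F(y)+\langle\nabla F(y),u-y\rangle+\tfrac12\|u-y\|^2\le F(u).$$
We have $\phi^+-y=\theta(\zeta^+-\theta y-(1-\theta)\zeta)$. Smoothness and convexity therefore give
$$F(\phi^+)\le(1-\theta)F(\phi)+\theta R(\zeta^+)+\tfrac{1-\theta}2\|\zeta^+-\zeta\|^2.$$
The point $\zeta^+$ minimizes the quadratic $\theta R(u)+\frac{1-\theta}2\|u-\zeta\|^2$, whose Hessian is the identity. Comparing with $u=\hat\phi$ shows that $F(\phi)-F(\hat\phi)+\frac12\|\zeta-\hat\phi\|^2$ contracts by $1-\theta$ at each step. Thus $\|\phi_J-\hat\phi\|\le2\sigma^{-1/2}e^{-\theta J/2}\|\phi_0-\hat\phi\|$. By (B.3) and Lemma B.2,
$$\|x(\phi_J)-\hat x\|_\infty\le\frac{8\sqrt{\delta M}}{\sigma^{5/2}\,t_0}\,e^{-\theta J/2}. \tag{B.5}$$

**Inexact steps.** Let $E_\phi,E_\zeta$ be the sup-distances between the exact and computed iterates, and put $\mathcal E=E_\phi+\theta E_\zeta$. The error in $y$ is at most $\mathcal E$. Each $f_e$ is 2-Lipschitz in the sup norm, so Lemma B.2 gives
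$$E_\zeta^+\le E_\zeta+2\theta(\mathcal E/\sigma+\varepsilon'),\qquad E_\phi^+\le E_\phi+\theta E_\zeta^+.$$
Hence $\mathcal E^+\le\frac{10}3\mathcal E+\frac43\sigma\varepsilon'$, and after $J$ steps $\mathcal E\le\sigma\varepsilon'(4^J-1)$. The computed output is therefore within $4^J\varepsilon'$ of the exact $x(\phi_J)$.

**Parameters.** Take $J=\lceil(\ln M)/12\rceil$. Then $4^J\le4M^{1/8}$ and $e^{-\theta J/2}\le M^{-\sqrt\sigma/42}$. The choice $\varepsilon'=\varepsilon/(8M^{1/8})$ makes the error from inexact steps at most $\varepsilon/2$. A suitable $t_0=O(M^{1/2-\sqrt\sigma/42})$ makes (B.5) at most $\varepsilon/2$. The $J+1$ calls to Lemma B.1 take $O(M^{1/4}\log^3M)$ rounds, which is of lower order. ∎
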